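\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\e{\mathrm e}
\def\ii{\mathrm i}
\def\d{\mathrm d}
\def\1{{\bf 1}}
\def\X{\mathfrak X}
\def\A{\mathcal A}
\def\LL{\mathcal L}
\def\bv{\mathbf v}
\def\vep{\varepsilon}
\def\var{\mathrm{Var}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Recovering the L\'evy characteristics of the innovations\\ from an aggregated random-coefficient AR(1) process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the infinitely divisible innovation law $W$ from $n$ consecutive values of the limit aggregated process of a triangular array of AR(1) processes with random coefficients in $[0,1)$. We assume that $W$ is centered, that its L\'evy measure has bounded moments of orders $r\in(0,2)$ and $4$, and that the mixing distribution gives mass of order $z^{1+\beta}$ to $[1-z,1)$, where $\beta>0$, $\beta\ne1$. For a known mixing distribution, the minimax risk for the Gaussian variance of $W$ is shown to have the exact order
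$$
\big(n^{-1}(\log n)^{1+\beta_*}\big)^{(2-r)/(2-r+2\beta_*)},\qquad \beta_*=\max(\beta,1/\beta).
$$
The same holds for the whole canonical measure of $W$, in a norm defined by smooth test functions. In contrast, the rate is at best logarithmic if the coefficients stay away from the unit root, and in particular for an i.i.d.\ sample from $W$. For $\beta$ in a compact part of the long memory range $(0,1)$, the optimal rate is attained without knowing $\beta$ or the mixing distribution, provided the Gaussian variance is bounded below. A slower polynomial rate holds if only $\var(W)$ is bounded below. Under these assumptions, the three limit regimes for partial sums found by Philippe, Puplinskait\.e and Surgailis for $\beta<1$ can be told apart from one trajectory.
\end{abstract}

\section{Introduction}

This paper concerns the information that survives when one adds up independent random-coefficient AR(1) processes
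$$
X_i^{(N)}(t)=a_iX_i^{(N)}(t-1)+\vep_i^{(N)}(t),\qquad t\in\Z,\quad i=1,\dots,N.
$$
The coefficients $a_i\in[0,1)$ have a common law $\Phi$, the mixing distribution, and the innovations form a triangular array attracted to an infinitely divisible (ID) law $W$. Philippe, Puplinskait\.e and Surgailis (2014), henceforth PPS, proved that if $\int(1-a)^{-1}\Phi(\d a)<\infty$ and the array satisfies a tail condition, then the sums converge as $N\to\infty$ to the mixed moving average
\begin{equation}\label{mix}
\X(t)=\sum_{s\le t}\int_{[0,1)}a^{t-s}M_s(\d a),\qquad t\in\Z.
\end{equation}
Here the $M_s$ are i.i.d.\ ID random measures with $\E\e^{\ii\theta M_s(B)}=\e^{\Phi(B)V(\theta)}$, and $V(\theta)=\log\E\e^{\ii\theta W}$. We take $\E W=0$ and $\sigma_W^2:=\E W^2<\infty$, so that
$$
V(\theta)=\int_\R\frac{\e^{\ii\theta y}-1-\ii\theta y}{y^2}\,\kappa(\d y),\qquad \kappa(\d y):=\sigma^2\delta_0(\d y)+y^2\pi(\d y).
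$$
Thus $\sigma^2$ is the Gaussian variance, $\pi$ is the L\'evy measure, and $\kappa$ is the Kolmogorov canonical measure, of total mass $\sigma_W^2$. Difference quotients in $y$ are always extended to $y=0$ by continuity. The case $\pi=0$ is the scheme of Robinson (1978) and Granger (1980). The continuous-time analogue of (\ref{mix}) is the supOU process of Barndorff-Nielsen (2001).

The law of (\ref{mix}) has two parameters, $\Phi$ and $\kappa$. Work on disaggregation has dealt with the first: see Leipus et al.\ (2006), Celov et al.\ (2010) and PPS, Sec.~4. But the large-scale behavior of the process depends on the second as well. Suppose that $\Phi$ has a density $\phi(x)\sim C(1-x)^\beta$ at $x=1$, with $0<\beta<1$. Suppose also that $x^\alpha\pi((x,\infty))$ and $x^\alpha\pi((-\infty,-x])$ have limits as $x\downarrow0$, not both zero. By PPS, Theorem 3.1, the normalized partial sums of $\X$ tend to
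\begin{description}
\item[\rm(i)] a fractional Brownian motion, if $\sigma>0$;
\item[\rm(ii)] an $\alpha$-stable process with dependent increments, if $\sigma=0$ and $1+\beta<\alpha<2$;
\item[\rm(iii)] a $(1+\beta)$-stable L\'evy process, if $\sigma=0$ and $0<\alpha<1+\beta$.
\end{description}
See Grahovac et al.\ (2019) for supOU processes. The covariance of $\X$ depends on $\kappa$ only through $\sigma_W^2$, so it does not separate these cases. To know which limit theorem applies, one has to recover $\sigma^2$ and the small jumps of $W$ from $\X(1),\dots,\X(n)$.

This looks unpromising, because the problem is severely ill-posed even for an i.i.d.\ sample from $W$. In that setting Neumann and Rei\ss{} (2009) showed that the optimal rates for $\kappa$ are logarithmic when $\sigma>0$. See also Gugushvili (2009), and Belomestny (2010) for the index $\alpha$. Belomestny et al.\ (2019) obtained logarithmic rates for L\'evy-driven moving averages with a known kernel. Polynomial rates are known in other observation schemes, notably for high-frequency data, where Jacod and Rei\ss{} (2014) found the minimax rate for $\sigma^2$, and under some random time changes (Belomestny, 2011). For mixed moving averages there are moment estimators in parametric models (Stelzer et al., 2015; Curato and Stelzer, 2019) and a recent high-frequency test of Gaussianity (arXiv:2612.48478). We know of no earlier rate for $\sigma^2$ or $\kappa$ in the model (\ref{mix}).

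We show that aggregation near the unit root makes the problem polynomial, and we find the exact rate. Fix $0<r<2$, $\beta>0$ and $L\ge2$. Let $\mathcal K(r,L)$ be the class of canonical measures, and $\mathcal M(\beta,L)$ the class of distributions on $[0,1)$, defined respectively by
\begin{gather}
\sigma^2\le L,\qquad \int(|y|^r+y^4)\,\pi(\d y)\le L,\label{K}\\
L^{-1}z^{1+\beta}\le\Phi([1-z,1))\le Lz^{1+\beta},\qquad 0<z\le1.\label{M}
\end{gather}
Neither $\pi$ nor $\Phi$ needs a density. The restriction on small jumps in (\ref{K}) is that of Jacod and Rei\ss{} (2014). For an integer $J\ge1$, let $\mathcal F_J$ consist of the functions $f:\R\to[-1,1]$ that are $C^J$ outside the origin and satisfy $|y^if^{(i)}(y)|\le1$ for $y\ne0$, $1\le i\le J$. An estimator of $\kappa$ is a family of estimators $\widehat\kappa(f)$ of $\kappa(f):=\int f\,\d\kappa$, and its loss is
$$
\|\widehat\kappa-\kappa\|_J:=\sup_{f\in\mathcal F_J}|\widehat\kappa(f)-\kappa(f)|.
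$$
Convergence of measures in this norm implies weak convergence. The loss also dominates the error in $\sigma^2$, since $\1_{\{0\}}\in\mathcal F_J$. Put
\begin{equation}\label{rate}
q:=2-r,\quad \gamma:=\min(\beta,1),\quad \beta_*:=\max\Big(\beta,\frac1\beta\Big),\quad
\vep_n:=\Big(\frac{(\log n)^{1+\beta_*}}{n}\Big)^{\frac1{q+2\beta_*}},\quad \rho_n:=\vep_n^q,
\end{equation}
and note that $(1+\beta)/\gamma=1+\beta_*$.

Our main result is the combination of Theorem \ref{lower} (Sec.~2) and Theorem \ref{upper} (Sec.~3). It says that for $\beta\ne1$, a suitable $J=J(\beta,r)$, every known $\Phi\in\mathcal M(\beta,L)$ and all large $n$,
\begin{equation}\label{main}
c\rho_n\ \le\ \inf_{\widehat\sigma^2}\sup_{\kappa\in\mathcal K(r,L)}\E|\widehat\sigma^2-\sigma^2|\ \le\ \inf_{\widehat\kappa}\sup_{\kappa\in\mathcal K(r,L)}\E\|\widehat\kappa-\kappa\|_J\ \le\ C\rho_n .
\end{equation}
The rate is the same for $\beta$ and $1/\beta$, including the logarithmic factor. It improves as $\beta$ approaches the boundary $\beta=1$ between long and short memory. If instead $\Phi$ vanishes near $1$, the minimax risk is at least $c(\log n)^{-q/2}$ (Proposition \ref{log}). This covers $\Phi=\delta_0$, that is, i.i.d.\ copies of $W$. So the aggregated series says much more about the L\'evy characteristics of $W$ than a direct sample from $W$ does.

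The rate has a simple explanation. A jump $y$ of $M_s$ at $a=1-z$ adds a pulse $ya^{t-s}$, $t\ge s$, to the trajectory. Against the rest of the process, the squared signal-to-noise ratio of this pulse is of order $y^2z^{-\gamma}$. Hence arbitrarily small jumps are visible if they hit a sufficiently persistent micro series, namely one with $z^\gamma\lesssim y^2/\log n$. Under (\ref{K}), the expected number of visible jumps of size $\vep$ is at most of order $n\vep^{-r}(\vep^2/\log n)^{1+\beta_*}$, which equals one at $\vep=\vep_n$. Smaller jumps cannot be told from the Gaussian part, and their variance can be of order $\vep_n^q$. The variance of the larger jumps can be estimated and subtracted from $\sigma_W^2$.

Section 4 treats the long memory case with $\Phi$ unknown, and with $\beta$ known only to lie in a compact subinterval of $(0,1)$. Theorem \ref{adapt} shows that the rate $\rho_n$ is still attained if $\sigma^2$ is bounded below. If only $\sigma_W^2$ is bounded below, we obtain the rate $\rho_n^{1/2}\log n$, which we do not claim to be optimal. Corollary \ref{regime} deduces a consistent choice among (i)--(iii) and, under a second-order condition on $\pi$, a polynomial rate for $\alpha$.

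We do not treat $\beta=1$, negative coefficients, or unknown $\Phi$ with $\beta>1$. The estimators use $r$ and $L$. They are designed to establish the rates, and their tuning constants are large.

Throughout, $n$ is sufficiently large, and we often write $\vep,\rho$ for $\vep_n,\rho_n$. The letters $c,C$ denote positive constants, not always the same. Unless stated otherwise, these constants and the threshold for $n$ depend only on $\beta,r,L$.

\section{Lower bounds for the Gaussian variance}

Let $\mu$ be the product of the counting measure on $\Z$ and $\Phi$. Put $e=e_{s,a}:=(a^{t-s}\1(t\ge s))_{1\le t\le n}\in\R^n$. The sample $\mathbf X=(\X(1),\dots,\X(n))$ has log-characteristic function $\int V(\langle\theta,e\rangle)\,\d\mu$. The matrix $\Sigma:=\int ee^\top\d\mu$ is Toeplitz, with symbol
$$
f_\Phi(\zeta)=\int|1-a\zeta|^{-2}\,\Phi(\d a)\ \ge\ 1/4
$$
with respect to the uniform distribution on the unit circle $\mathbb T$. The vectors $w=w_{s,a}:=\Sigma^{-1/2}e_{s,a}$ satisfy
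\begin{equation}\label{frame}
\int ww^\top\d\mu=I_n,\qquad \int|w|^2\,\d\mu=n.
\end{equation}
In this section $|\cdot|$ is the Euclidean norm. The first lemma bounds the contribution of pulses with a large signal-to-noise ratio.

\begin{lemma}\label{energy}
If $\Phi\in\mathcal M(\beta,L)$, then $\mathcal E(x):=\int_{|w|>x}|w|^2\,\d\mu\le Cnx^{-2\beta_*}$ for all $x>0$.
\end{lemma}

\pf We have $f_\Phi(\zeta)\ge c|1-\zeta|^{\gamma-1}$. For $\beta\ge1$ this is clear. For $\beta<1$, restrict the integral to $1-a\le|1-\zeta|/2$ and use (\ref{M}). The polynomial $\widehat e(\zeta):=\sum_{t=1}^ne(t)\zeta^t$ satisfies
$$
|\widehat e(\zeta)|\le a^{(1-s)_+}\min\{n,\ (1-a)^{-1},\ 2|1-\zeta|^{-1}\},
$$
where the last bound comes from summation by parts. By Parseval's identity and the Cauchy--Schwarz inequality,
$$
|w|^2=\sup_{\theta\ne0}\frac{\langle\theta,e\rangle^2}{\theta^\top\Sigma\theta}\le\int_{\mathbb T}\frac{|\widehat e|^2}{f_\Phi}\le C_0\,a^{2(1-s)_+}\min\{n,(1-a)^{-1}\}^\gamma .
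$$
Put $z:=(C_0/x^2)^{1/\gamma}$. If $z<1/n$, then $\mathcal E(x)=0$. Otherwise, summing over $s\le n$ and using (\ref{M}),
$$
\mathcal E(x)\le C\int_{1-a\le z}\Big(\frac n{(1-a)^\gamma}+\frac{n^\gamma}{1-a}\Big)\Phi(\d a)\le C(nz^{1+\beta-\gamma}+n^\gamma z^\beta)\le Cnz^{1+\beta-\gamma}.
$$
It remains to note that $(1+\beta-\gamma)/\gamma=\beta_*$. \eop

Write $\|\cdot\|_{\rm TV}$ for the total variation norm of a signed measure.

\begin{lemma}\label{compare}
Let $\kappa_0,\kappa_1$ be canonical measures with $\kappa_i(\{0\})\ge1$, and let $\P_0,\P_1$ be the corresponding laws of $\mathbf X$. Let $Z$ be standard normal in $\R^n$, and put
$$
S_w:=\int\frac{\e^{y\langle w,Z\rangle-y^2|w|^2/2}-1-y\langle w,Z\rangle}{y^2}\,(\kappa_1-\kappa_0)(\d y).
$$
Then $\|\P_1-\P_0\|_{\rm TV}\le\E|\int S_w\,\d\mu|$.
\end{lemma}

\pf The exponential is the density of $\mathcal N(yw,I_n)$ with respect to $\mathcal N(0,I_n)$. Its second derivative in $y$ has $L^1$-norm at most $2|w|^2$. Hence $S:=\int S_w\,\d\mu$ exists in $L^1$ by (\ref{frame}), and
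\begin{equation}\label{FT}
\E\big[S_w\e^{\ii\langle\theta,Z\rangle}\big]=\e^{-|\theta|^2/2}(V_1-V_0)(\langle\theta,w\rangle),
\end{equation}
where $V_i$ corresponds to $\kappa_i$. Let $\varphi_t$ and $\varphi_t^\circ$ be the characteristic functions of $\Sigma^{-1/2}\mathbf X$ under $\kappa_t:=(1-t)\kappa_0+t\kappa_1$ and under $\kappa_t-\delta_0$. Then $\varphi_t(\theta)=\e^{-|\theta|^2/2}\varphi^\circ_t(\theta)$, and $\log\varphi_t$ is affine in $t$. Therefore
$$
\varphi_1(\theta)-\varphi_0(\theta)=\int_0^1\partial_t\varphi_t(\theta)\,\d t=\E\big[S\e^{\ii\langle\theta,Z\rangle}\big]\int_0^1\varphi_t^\circ(\theta)\,\d t.
$$
So the difference of the two laws of $\Sigma^{-1/2}\mathbf X$ is the convolution of a probability measure with a signed measure of norm $\E|S|$. \eop

We can now prove the first inequality in (\ref{main}). The proof uses moment matching and a Hermite expansion, a device familiar from the estimation of nonsmooth functionals; see Cai and Low (2011).

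\begin{thm}\label{lower}
Let $\Phi\in\mathcal M(\beta,L)$. Every estimator $\widehat\sigma^2$ based on $\X(1),\dots,\X(n)$, possibly depending on $\Phi$, satisfies
$$
\sup\big\{\E|\widehat\sigma^2-\sigma^2|:\ \kappa\in\mathcal K(r,L),\ \sigma^2\ge1\big\}\ \ge\ c\rho_n .
$$
\end{thm}

\pf For any two hypotheses,
\begin{equation}\label{two}
\E_0|\widehat\sigma^2-\sigma_0^2|+\E_1|\widehat\sigma^2-\sigma_1^2|\ \ge\ |\sigma_1^2-\sigma_0^2|\,\big(1-\tfrac12\|\P_1-\P_0\|_{\rm TV}\big).
\end{equation}
Fix an integer $K>1+\beta_*$ and a small $c_1\in(0,1)$. The constants $C$ below do not depend on $c_1$. Let $\kappa_1-\delta_0$ and $\kappa_0-\delta_0$ be the positive and negative parts of
$$
c_1\rho\sum_{i=0}^{K-1}(-1)^i\binom{K-1}i\delta_{i\vep/K}.
$$
Then $\sigma_1^2-\sigma_0^2=c_1\rho$. The L\'evy measures $\pi_0,\pi_1$ are carried by $[\vep/K,\vep]$ and have mass at most $Cc_1\vep^{-r}$. So both hypotheses lie in $\mathcal K(r,L)$ if $c_1$ is small. The numbers $d_k:=\int y^{k-2}(\kappa_1-\kappa_0)(\d y)$ vanish for $2\le k\le K$, and $|d_k|\le C\rho\vep^{k-2}$ for $k>K$.

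Put $c_2:=q/(2q+4\beta_*)$, $x^2:=c_2\vep^{-2}\log n$ and $B:=\{(s,a):|w_{s,a}|>x\}$. By (\ref{rate}), $nx^{-2\beta_*}\le C\rho^{-1}\log n$. Lemma \ref{energy} gives
\begin{gather}
\mathcal E(x)\le C\rho^{-1}\log n,\qquad \mu(B)\le x^{-2}\mathcal E(x)\le C\vep^r,\label{B1}\\
\int_{B^c}|w|^{2K}\d\mu\le(2K-2)\int_0^xt^{2K-3}\mathcal E(t)\,\d t\le Cx^{2K-2}\rho^{-1}\log n.\label{B2}
\end{gather}

Consider $B^c$ first. Expansion of the exponential in Hermite polynomials gives
$$
\E\Big(\int_{B^c}S_w\,\d\mu\Big)^2=\sum_{k>K}\frac{d_k^2}{k!}\int_{B^c}\int_{B^c}\langle w,w'\rangle^k\,\d\mu\,\d\mu'.
$$
If $|w'|\le|w|$, then $|\langle w,w'\rangle|^k\le|w|^{2k-4}\langle w,w'\rangle^2$. By symmetry and (\ref{frame}), the double integral is thus at most $2\int_{B^c}|w|^{2k-2}\d\mu$. By (\ref{B2}), the whole sum is at most
$$
C\rho^2\vep^{2K-2}\int_{B^c}|w|^{2K}\d\mu\ \sum_{k>K}\frac{(\vep x)^{2(k-K-1)}}{k!}\ \le\ C\rho(\log n)^Kn^{c_2}\ \to\ 0.
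$$

On $B$ we write
$$
S_w=\int\big(\e^{y\langle w,Z\rangle-y^2|w|^2/2}-1\big)(\pi_1-\pi_0)(\d y)-\langle w,Z\rangle\int y\,(\pi_1-\pi_0)(\d y)+\frac{c_1\rho}2\big(\langle w,Z\rangle^2-|w|^2\big)
$$
and bound the $L^1$-norm of the integral of each term over $B$, using (\ref{B1}). The first is at most $Cc_1\vep^{-r}\mu(B)\le Cc_1$. By (\ref{frame}) we have $|\int_Bw\,\d\mu|\le\mu(B)^{1/2}$, so the second is at most $C\vep^{1-r/2}\to0$. The matrix $\int_Bww^\top\d\mu$ lies between $0$ and $I_n$ and has trace $\mathcal E(x)$, so the third is at most $C\rho\,\mathcal E(x)^{1/2}\to0$.

Lemma \ref{compare} now yields $\|\P_1-\P_0\|_{\rm TV}\le Cc_1+o(1)$. This is at most $1$ for small $c_1$, and (\ref{two}) completes the proof. \eop

Without mass near the unit root the bound is much larger. The hypotheses in the next proof are of the type used by Jacod and Rei\ss{} (2014).

\begin{prop}\label{log}
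Let $\Phi([0,a_0])=1$ for some $a_0<1$. Then the supremum in Theorem \ref{lower} is at least $c(\log n)^{-q/2}$ for every estimator, with constants depending on $a_0,r,L$.
\end{prop}

\pf Now $|w|^2\le4|e|^2\le C$. Take a real even Schwartz function $k$ with $k(0)=0$ whose Fourier transform equals $1$ on $[-1,1]$. For $0<h<1$, let $\kappa_1-\delta_0$ and $\kappa_0-\delta_0$ be the positive and negative parts of $c_1h^q\big(\delta_0(\d y)-h^{-1}k(y/h)\,\d y\big)$. Since $k(y)=O(y^2)$, both measures lie in $\mathcal K(r,L)$ for a small $c_1$ independent of $h$.

The function $U:=V_1-V_0$ has $U(0)=U'(0)=0$, and $-U''$ is the Fourier transform of $\kappa_1-\kappa_0$. Hence $U=0$ on $[-1/h,1/h]$, while $|U(\theta)|\le C\theta^2$ and $|U'(\theta)|\le C|\theta|$ everywhere. By (\ref{FT}), $\E|S_w|$ is the $L^1(\R)$-norm of the function with Fourier transform $\e^{-\theta^2/2}U(|w|\theta)$. Bounding it by the $L^2$-norms of this transform and of its derivative, we get $\E|S_w|\le C|w|^2\e^{-c/h^2}$. Thus $\|\P_1-\P_0\|_{\rm TV}\le Cn\e^{-c/h^2}$ by Lemma \ref{compare} and (\ref{frame}). Take $h$ to be a small multiple of $(\log n)^{-1/2}$ and apply (\ref{two}). \eop

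\section{Estimation with a known mixing distribution}

\begin{thm}\label{upper}
Let $\beta\ne1$. There is an integer $J=J(\beta,r)$ such that, for every $\Phi\in\mathcal M(\beta,L)$, the estimator $\widehat\kappa$ defined in (\ref{est}) below satisfies
$$
\sup_{\kappa\in\mathcal K(r,L)}\E\|\widehat\kappa-\kappa\|_J\ \le\ C\rho_n.
$$
\end{thm}

We estimate $\kappa$ separately on each dyadic range of jump sizes $|y|\asymp h$. The data are averaged over blocks long enough for persistent pulses of size $h$ to stand out. A smooth test function selects such pulses and reads off their exact size. Finally, a combination of convolution powers corrects for the overlap of pulses and for the noise.

Detection of jumps by a threshold goes back to Mancini (2001). Our use of several consecutive coordinates to suppress short pulses resembles the multipower variations of Barndorff-Nielsen and Shephard (2004). Correction by convolution powers was used for compound Poisson processes by Duval (2013). For Fourier linearization of estimators of a L\'evy measure, see Nickl et al.\ (2016).

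\medskip
\noindent{\bf Parameters.} Take an even integer $p\ge2/r$. Take $r_1\in(\max(r,1+\beta),2)$ if $\beta<1$, and $r_1\in(2,\min(1+\beta,4))$ if $\beta>1$. Then choose, in this order, numbers satisfying
\begin{gather}
0<c_0\le\gamma|1-r_1/2|,\qquad \ell\ge\beta/c_0,\qquad d=2p+2+2\ell(p+2),\qquad d_1\ge2d+14+6(1+\beta_*),\nonumber\\
0<\tau\le\frac{\beta_*-q/2}{(d_1+1)(q+2\beta_*)},\qquad K\ge d_1+1+q/\tau,\qquad k>Kd,\qquad J=2K+4,\label{par}
\end{gather}
with $\ell,K,k$ integers and $k$ even. This is possible because $\beta_*>1>q/2$. A further constant $A\ge1$ is fixed in the proof of Lemma \ref{rare}.

Let $\mathcal H$ be the set of integer powers of $2$ in $[\vep,\rho^{-1/2}]$. For $h\in\mathcal H$ put
$$
R:=h/\vep,\qquad \Lambda:=R^\tau,\qquad \lambda:=h/\Lambda^2,\qquad m:=\big\lceil(A\Lambda^2\lambda^{-2}\log n)^{1/\gamma}\big\rceil .
$$
We suppress the dependence on $h$. Then $1\le R\le\vep^{-2}\le n$, and
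\begin{equation}\label{noise}
m^{-\gamma}\lambda^{-2}\le(A\Lambda^2\log n)^{-1},\qquad \sum_{h\in\mathcal H}\Lambda^{-1}\le C.
\end{equation}
Since $\tau\le1/3$, we have $m^{1+\beta}\le C(\vep^{-2}\log n)^{1+\beta_*}=Cn\vep^{-r}\le Cn^{1+r\beta/2}$. So $m=o(n)$ uniformly in $h$.

\medskip
\noindent{\bf Filtering.} Let $\Delta$ be the backward difference and $k_1:=2k+2p+2$. Define
$$
Y_i:=\frac1m\sum_{t=im+1}^{im+m}\X(t),\qquad Z_i:=\Delta^pY_i,\qquad
\xi_t:=(Z_t,\dots,Z_{t+d},\Delta^kZ_{t+k_1},\Delta^kZ_{t+k_1+1}).
$$
Vectors in $\R^{d+3}$ are written $x=(x_0,\dots,x_{d+2})$, and $|x|$ is now the maximum norm. Let $P$ be the law of $\xi_0$. Let $\widehat P$ be the empirical law of the $n_m\asymp n/m$ consecutive vectors $\xi_t$ that can be computed from the sample.

Put $b:=a^m$ and $g:=m^{-1}\sum_{i=0}^{m-1}a^i$, so that $b\le g\le\min\{1,(m(1-a))^{-1}\}$. A unit pulse with coefficient $a$, born at time $s\in\{1,\dots,m\}$, contributes $u_i$ to $Y_i$ and $v_i:=\Delta^pu_i$ to $Z_i$. Here $u_i=v_i=0$ for $i<0$, $0\le u_0\le g$, and
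\begin{equation}\label{pulse}
u_i=a^{m-s+1}g\,b^{i-1}\ \ (i\ge1),\qquad \sum_iu_i=\frac g{1-b},\qquad v_i=a^{m-s+1}g\,b^{i-1-p}(1-b)^p\ \ (i>p).
\end{equation}
Therefore
$$
\xi_t=\sum_{j\in\Z}\sum_{s=1}^m\int\bv_{j-t}\,M_{jm+s}(\d a),\qquad \bv_j:=(v_{-j},\dots,v_{d-j},\Delta^kv_{k_1-j},\Delta^kv_{k_1+1-j}),
$$
with $|\bv_j|\le2^{p+k}$ and $\sum_j|\bv_j|\le Cg$.

Let $\mu_m$ be the restriction of $\mu$ to $\{1,\dots,m\}\times[0,1)$. By (\ref{M}), $\int g^t\d\mu_m\le C_tm^{-\min(\beta,t-1)}$ for $t>1$, $t\ne1+\beta$. Using also $b\le\e^{-m(1-a)}$, we obtain
\begin{equation}\label{ints}
\int g^2\d\mu_m\le Cm^{-\gamma},\qquad \int g^{r_1}\d\mu_m\le Cm^{-c_0-\gamma r_1/2},\qquad \int(b+b^r)\,\d\mu_m\le Cm^{-\beta}.
\end{equation}

The law $P$ is centered and ID. Its L\'evy measure $\Pi$ is given by $\int G\,\d\Pi=\iint\sum_jG(y\bv_j)\,\pi(\d y)\d\mu_m$ for $G\ge0$ with $G(0)=0$. Let $(\LL_t)$ be the L\'evy process with $\LL_1\sim P$. Its generator is
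$$
\A G(x)=\iint\sum_j\frac{G(x+y\bv_j)-G(x)-y\langle\bv_j,\nabla G(x)\rangle}{y^2}\,\kappa(\d y)\,\d\mu_m .
$$

\medskip
\noindent{\bf Test functions.} Put
$$
Q(x):=x_{p+1}x_{d+1}-x_px_{d+2},\qquad c_m:=\int\sum_jQ(\bv_j)\,\d\mu_m .
$$
Let $\bar x_0,\dots,\bar x_{p+2}$ be obtained from $x_0,\dots,x_{p+2}$ by taking partial sums $p$ times. For $x_{d-1}x_d>0$ define
$$
\mathfrak b:=\frac{x_d}{x_{d-1}},\qquad H(x):=\frac{(1-\mathfrak b)\sum_{i=0}^{p+1}\bar x_i+\bar x_{p+2}}{m^{-1}\sum_{i=0}^{m-1}\mathfrak b^{i/m}} .
$$
Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\psi(y):=\chi(y)-\chi(2y)$, $\chi_+(y):=(1-\chi(y))\1(y>0)$, and
$$
\Gamma(x):=\prod_{i=2p+2}^d\chi_+(\Lambda x_i)+\prod_{i=2p+2}^d\chi_+(-\Lambda x_i),\qquad \Xi(x):=\prod_{i=0}^{d+2}\chi(2^{-p-k-1}x_i).
$$
For a function $f$ supported in $\{1/2\le|y|\le2\}$, set
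$$
G_f(x):=h^2\big[Q\,\Xi\,\Gamma\,(f\circ H)\big](x/h),\qquad G_*(x):=h^2\big[Q\,\Xi\,\big(1-\Gamma\,(1-\chi\circ H)\big)\big](x/h).
$$
These are well defined, since $H$ is smooth near the support of $\Gamma$. The function $G_*$ is needed only in Sec.~4. We call such an $f$ \emph{admissible} if it is $C^{2K+2}$ and its derivatives of orders $0,\dots,2K+2$ are bounded by $1$.

\medskip
\noindent{\bf The estimator.} Let
$$
T_h(G):=\sum_{i=1}^K\frac{(-1)^{i+1}}i\binom Ki\int G\,\d\widehat P^{*i},\qquad
\widehat\sigma_W^2:=\frac1{2(n-2)}\sum_{t=3}^n\big(\X(t)-\X(t-2)\big)^2 .
$$
For $f\in\mathcal F_J$ write $f_h(y):=f(hy)\psi(y)$, and define
\begin{equation}\label{est}
\widehat\sigma^2:=\widehat\sigma_W^2-\sum_{h\in\mathcal H}\frac{T_h(G_\psi)}{c_m},\qquad
\widehat\kappa(f):=f(0)\,\widehat\sigma^2+\sum_{h\in\mathcal H}\frac{T_h(G_{f_h})}{c_m}.
\end{equation}
Apart from $\beta$ and $L$, the mixing distribution enters (\ref{est}) only through the numbers $c_m$.

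The first lemma describes the action of the test functions on a single pulse. Write $F(h):=\kappa(\chi(\cdot/h))$, and let $\partial^i$ stand for any partial derivative of order $i$.

\begin{lemma}\label{single}
We have $cm^{-\beta}\le c_m\le Cm^{-\beta}$. If $f$ is admissible and $G\in\{G_f,G_*\}$, then
\begin{equation}\label{der}
|\partial^iG|\le Ch^2\lambda^{-i},\qquad 0\le i\le2K+2,
\end{equation}
and
\begin{equation}\label{gen}
|\A G_f(0)-c_m\kappa(f(\cdot/h))|\le Cm^{-\beta}h^q\Lambda^{-K},\qquad |\A G_*(0)-c_mF(h)|\le Cm^{-\beta}\Lambda^{-K}.
\end{equation}
\end{lemma}

\pf If $j>p+1$ or $a=0$, then $Q(\bv_j)=0$. For $j\le p+1$ and $i:=p+1-j$, (\ref{pulse}) gives
$$
Q(\bv_j)=a^{m-s+1}g\,b^{k+i}(1-b)^{p+k}(v_i-bv_{i-1}).
$$
The last factor vanishes for $i\ge p+2$. So only $0\le j\le p+1$ contribute, and $|Q(\bv_j)|\le C(b(1-b))^k$. With (\ref{ints}) this proves the upper bound on $c_m$. Next,
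$$
\sum_ib^i(v_i-bv_{i-1})=(1-b^2)(1-b)^p\sum_ib^iu_i\ \ge\ a^{m-s+1}g\,b\,(1-b)^p,
$$
whence $\sum_jQ(\bv_j)\ge b^{k+5}(1-b)^{2p+k}$. For a small $c'>0$, the set $\{c'/m<1-a\le1/(2m)\}$ has $\mu_m$-measure at least $cm^{-\beta}$ by (\ref{M}), and $1/2\le b\le\e^{-c'}$ on it. This proves the lower bound on $c_m$.

On the support of $\Xi\,\Gamma$ we have $|x|\le C$ and $|x_{d-1}|,|x_d|\ge1/\Lambda$. Hence $|\partial^i\mathfrak b^t|\le C\Lambda^i\mathfrak b^t$ there, uniformly in $0\le t\le1$. The denominator of $H$ is an average of such powers and is at least $\min(1,\mathfrak b)$. It follows that
$$
|\partial^iH|\le C\Lambda^i\max(\mathfrak b,1/\mathfrak b)\le C\Lambda^{2i},\qquad 1\le i\le 2K+2,
$$
uniformly in $m$. The chain and product rules give (\ref{der}).

Now let $0\le j\le p+1$, $a>0$ and $x=y\bv_j$ with $y\ne0$. Then $\bar x_i=yu_{i-j}$ and $\mathfrak b=b$. By (\ref{pulse}), the numerator of $H$ equals $y(1-b)\sum_iu_i=yg$, and the denominator equals $g$. Thus
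$$
H(y\bv_j)=y.
$$
Both test functions vanish at $0$ together with their gradients. Consequently
\begin{align*}
\A G_f(0)&=\int\sum_jQ(\bv_j)\int(\Xi\,\Gamma)(y\bv_j/h)\,f(y/h)\,\kappa(\d y)\,\d\mu_m,\\
\A G_*(0)&=\int\sum_jQ(\bv_j)\int\Xi(y\bv_j/h)\big[1-\Gamma(y\bv_j/h)(1-\chi(y/h))\big]\kappa(\d y)\,\d\mu_m .
\end{align*}
Here $\Xi(y\bv_j/h)=1$ for $|y|\le2h$. Also $v_{i-j}\ge(b(1-b))^d$ for $2p+2\le i\le d$.

Suppose that $(b(1-b))^d\ge4/\Lambda$. Then $\Gamma(y\bv_j/h)=1$ for $|y|\ge h/2$, and the inner integrals equal $\kappa(f(\cdot/h))$ and $F(h)$ exactly. For the remaining $b$, they differ from these values by at most $\kappa(h/2\le|y|\le2h)\le Ch^q$ and $\kappa(\R)\le2L$, respectively. For such $b$ we also have $|Q(\bv_j)|\le Cb\Lambda^{-(k-1)/d}\le Cb\Lambda^{-K}$. So (\ref{gen}) follows from (\ref{ints}). \eop

The support of $G_f$ lies in the closed set
$$
\mathcal S:=\{x:\ |x_i|\ge\lambda\ \text{ for all }\ 2p+2\le i\le d\}.
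$$
We show next that $\mathcal S$ is rarely visited. Fix $\eta>0$ with $4\eta(K+1+2\ell)\le1$ and $4\eta(1+\beta)<c_0$. Call a vector $x$ \emph{small} if $|x|\le\eta\lambda$. When $\lambda\le1$, call $x$ a \emph{spike} if it is not small and at most $p+2$ of $|x_0|,\dots,|x_d|$ exceed $\eta\lambda$. When $\lambda>1$, no vector is called a spike. All remaining vectors are called \emph{long}. Let $\mathfrak n=\mathfrak n(y,s,a)$ be the number of $j$ for which $y\bv_j$ is long, and put
$$
\nu:=m^{-\beta}\lambda^{-r}\quad\text{if }\lambda\le1,\qquad \nu:=\lambda^{-4}\quad\text{if }\lambda>1.
$$

\begin{lemma}\label{rare}
We have
\begin{equation}\label{long}
\Pi(\mathrm{long})\le\iint\mathfrak n^2\,\d\pi\,\d\mu_m\le C\nu,\qquad \Pi(\mathrm{spikes})^\ell\le C\nu .
\end{equation}
If $A$ is large enough, then for each $0\le t\le K$ there is an event $\Omega_t$ with $\P(\Omega_t^c)\le C\nu$ and the following property. On $\Omega_t$, $\LL_t+x\notin\mathcal S$ whenever $x$ is a sum of at most $\ell$ spikes and at most $K+1$ small vectors.
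\end{lemma}

\pf The first inequality holds because $\Pi(\mathrm{long})=\iint\mathfrak n\,\d\pi\,\d\mu_m$.

Let $\lambda\le1$. If $y\bv_j$ is long, one of its first $d+1$ coordinates is $yv_i$ with $i\ge p+2$ and $|yv_i|>\eta\lambda$. Each index $i$ occurs in this way for at most $d+1$ values of $j$. By (\ref{pulse}) and $pr\ge2$,
$$
\mathfrak n\le C\Big(\frac{|y|}\lambda\Big)^{r/2}\sum_{i\ge p+2}|v_i|^{r/2}\le C\Big(\frac{|y|b}\lambda\Big)^{r/2}\frac{(1-b)^{pr/2}}{1-b^{r/2}}\le C\Big(\frac{|y|b}\lambda\Big)^{r/2}.
$$
If $\lambda>1$, then $\mathfrak n\le\sum_j|y\bv_j|^2/(\eta\lambda)^2\le Cy^2g^2\lambda^{-2}$. In both cases (\ref{K}) and (\ref{ints}) give $\iint\mathfrak n^2\,\d\pi\,\d\mu_m\le C\nu$. Further, $\lambda\ge m^{-\gamma/2}$ by (\ref{noise}), so (\ref{ints}) yields
\begin{equation}\label{r1}
\int|x/\lambda|^{r_1}\,\Pi(\d x)\le Cm^{-c_0}.
\end{equation}
Hence $\Pi(\mathrm{spikes})^\ell\le Cm^{-\beta}\le C\nu$ when $\lambda\le1$. This proves (\ref{long}).

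Write $\LL_t$ as the sum of three terms: its jumps that are not small, the drift compensating them, and a centered ID vector $\LL'_t$ whose jumps are all small. By (\ref{ints}) and (\ref{noise}), the drift has norm at most $Cm^{-\gamma}/\lambda\le\lambda/4$. Let $\Omega_t$ be the event that, up to time $t$, there is no long jump and there are fewer than $\ell$ spikes, and that $|\LL'_t|\le\lambda/4$.

On $\Omega_t$, the vector $\LL_t+x$ involves at most $2\ell$ spikes. There are $2\ell(p+2)+1$ indices between $2p+2$ and $d$, so at one of them all these spikes are at most $\eta\lambda$ in modulus. That coordinate of $\LL_t+x$ is at most $\lambda/2+(2\ell+K+1)\eta\lambda<\lambda$ in modulus. Thus $\LL_t+x\notin\mathcal S$.

By (\ref{long}), it remains to show that $\P(|\LL'_t|>\lambda/4)\le C\nu$. For $\lambda>1$ this follows from $\E|\LL_t'|^4\le C$. For $\lambda\le1$, let $U$ be a coordinate of $\pm\LL_t'$ and put $\theta:=4(1+\beta)\lambda^{-1}\log m$. We use $\e^u-1-u\le u^2+|u|^{r_1}\e^{|u|}$, together with (\ref{noise}), (\ref{ints}) and (\ref{r1}), to get
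$$
\log\E\e^{\theta U}\le C\theta^2m^{-\gamma}+C(\theta\lambda)^{r_1}\e^{\theta\eta\lambda}m^{-c_0}\le\frac{C_1(\log m)^2}{A\log n}+C.
$$
The constant $C_1$ does not depend on $A$. Take $A\ge C_1$. Since $m\le n$, Markov's inequality gives $\P(U>\lambda/4)\le Cm\,\e^{-\theta\lambda/4}=Cm^{-\beta}\le C\nu$. \eop

\begin{prop}\label{scale}
For every $h\in\mathcal H$ and every admissible $f$,
\begin{equation}\label{num}
\E\big|c_m^{-1}T_h(G_f)-\kappa(f(\cdot/h))\big|\le C\rho/\Lambda .
\end{equation}
If $\beta<1$, then also
\begin{equation}\label{den}
\E\big|c_m^{-1}T_h(G_*)-F(h)\big|\le C\max(h^{-q},h)\,\rho/\Lambda .
\end{equation}
\end{prop}

\pf Let $G\in\{G_f,G_*\}$, and let $\bar T(G)$ be $T_h(G)$ with $\widehat P$ replaced by $P$.

\smallskip
\noindent{\it Step 1: the bias.} The function $t\mapsto\E G(\LL_t)$ vanishes at $0$, and its $i$th derivative is $\E\A^iG(\LL_t)$ for $i\le K+1$. The number $\bar T(G)$ is the derivative at $0$ of the polynomial that interpolates this function at $0,1,\dots,K$. The error formula for interpolation gives
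$$
|\bar T(G)-\A G(0)|\le\sup_{0\le t\le K}|\E\A^{K+1}G(\LL_t)|.
$$
Write $G^{[i]}$ for the pointwise maximum of $\lambda^j|\partial^jG|$ over all derivatives of order $j\le i$. If $y\bv_j$ is small, Taylor's formula bounds the integrand in $\A G(x)$ by
$$
C\lambda^{-2}|\bv_j|^2\int_0^1G^{[2]}(x+ty\bv_j)\,\d t.
$$
Otherwise the integrand is at most $y^{-2}|G(x+y\bv_j)|+C\lambda^{-2}|\bv_j|^2G^{[2]}(x)$. Hence
$$
|\A G(x)|\le\int G^{[2]}(x+x')\,\varpi(\d x')
$$
for a measure $\varpi$ that does not depend on $G$. It coincides with $\Pi$ outside the small vectors, and its total mass is at most $Cm^{-\gamma}\lambda^{-2}\le C\Lambda^{-2}$. Since $\A$ commutes with differentiation, iteration gives
$$
|\A^{K+1}G(x)|\le\int G^{[2K+2]}(x+x^{(1)}+\dots+x^{(K+1)})\prod_{i=1}^{K+1}\varpi(\d x^{(i)}).
$$
For $G_*$ this is at most $Ch^2m^{-\gamma}\lambda^{-2}\Lambda^{-2K}$ by (\ref{der}).

For $G_f$ we have $G_f^{[2K+2]}\le Ch^2\1_{\mathcal S}$. By (\ref{long}), the tuples $(x^{(i)})$ that contain a long vector or at least $\ell$ spikes have total mass at most $C\nu\Lambda^{-2(K+1-\ell)}$. For every other tuple, $\P(\LL_t+\sum_ix^{(i)}\in\mathcal S)\le C\nu$ by Lemma \ref{rare}. As $K\ge2\ell$, we conclude that
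\begin{equation}\label{bias}
|\bar T(G_f)-\A G_f(0)|\le Ch^2\nu\Lambda^{-K},\qquad |\bar T(G_*)-\A G_*(0)|\le Cm^{-\gamma}\Lambda^{4-K}.
\end{equation}

\smallskip
\noindent{\it Step 2: a variance inequality.} We use the Poincar\'e inequality for ID laws (Chen, 1985; Houdr\'e et al., 1998). If $\xi$ is a square integrable ID vector with Gaussian covariance $\Sigma_0$ and L\'evy measure $\Pi_0$, and $\Psi$ is $C^1$ with bounded gradient, then
$$
\var\,\Psi(\xi)\le\E\langle\Sigma_0\nabla\Psi(\xi),\nabla\Psi(\xi)\rangle+\int\E|\Psi(\xi+x)-\Psi(\xi)|^2\,\Pi_0(\d x).
$$
Apply it to the vector formed by all $n_m$ observed $\xi_t$ and to the function $\sum_t\widetilde G(\xi_t)$, where $\widetilde G$ is $C^1$ with bounded gradient. A jump $y$ in block $j$ shifts $\xi_t$ by $y\bv_{j-t}$. We then use Minkowski's inequality, stationarity, and the bound $\sum_j(\sum_tz_{j-t})^2\le n_m(\sum_jz_j)^2$ for $z_j\ge0$. The result is
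\begin{equation}\label{poin}
\var\int\widetilde G\,\d\widehat P\le\frac1{n_m}\iint\Big(\sum_j\Big\|\frac{\widetilde G(\xi_0+y\bv_j)-\widetilde G(\xi_0)}y\Big\|_{L^2}\Big)^2\kappa(\d y)\,\d\mu_m\le\frac{C\|\nabla\widetilde G\|_\infty^2}{n_m\,m^{\gamma}} .
\end{equation}
The last step uses $\sum_j|\bv_j|\le Cg$. This is where differencing removes the effect of long memory.

\smallskip
\noindent{\it Step 3: the stochastic error.} For $1\le i\le K$ put $\widetilde G(x):=\E G(x+\LL_{i-1})$, and write
$$
\int G\,\d(\widehat P^{*i}-P^{*i})=i\int\widetilde G\,\d(\widehat P-P)+\mathcal R_i .
$$
Let $\widehat\varphi,\varphi$ be the characteristic functions of $\widehat P,P$, and let $\mathfrak FG$ be the Fourier transform of $G$. Fourier inversion gives $|\mathcal R_i|\le C\int|\mathfrak FG|\,|\widehat\varphi-\varphi|^2$. By (\ref{poin}), $\E|\widehat\varphi(\theta)-\varphi(\theta)|^2\le C|\theta|^2m^{-\gamma}/n_m$. The function $G$ is supported in $\{|x|\le Ch\}$, so (\ref{der}) implies $|\mathfrak FG(\theta)|\le Ch^{d+5}(1+\lambda|\theta|)^{-d-6}$. Integrating over $\R^{d+3}$, we obtain
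\begin{equation}\label{rem}
\E|\mathcal R_i|\le C\Lambda^{2d+10}m^{-\gamma}/n_m .
\end{equation}

The linear term is centered. For $G_*$, its variance is at most $Ch^2\Lambda^4m^{-\gamma}/n_m$ by (\ref{der}) and (\ref{poin}). For $G_f$, Jensen's inequality gives
$$
\|\widetilde G(\xi_0+y\bv_j)-\widetilde G(\xi_0)\|_{L^2}\le\|G_f(\LL_i+y\bv_j)-G_f(\LL_i)\|_{L^2}.
$$
This is always at most $Ch^2$. If $y\bv_j$ is not long, the last difference vanishes on $\Omega_i$, so its norm is at most $Ch^2\lambda^{-1}|y\bv_j|\,\nu^{1/2}$. Thus the sum over $j$ in (\ref{poin}) is at most $Ch^2(\nu^{1/2}g/\lambda+\mathfrak n/|y|)$, the second term being absent for $y=0$. By (\ref{noise}), (\ref{ints}) and (\ref{long}), the variance of the linear term is at most $Ch^4\nu/n_m$.

\smallskip
\noindent{\it Step 4: collecting the bounds.} Denote the left sides of (\ref{num}) and (\ref{den}) by $E_f$ and $E_*$. From Lemma \ref{single}, (\ref{bias}), (\ref{rem}) and the two variance bounds,
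\begin{align*}
E_f&\le C\big[h^q\Lambda^{-K}+m^\beta h^2\nu\Lambda^{-K}+m^\beta h^2(\nu/n_m)^{1/2}+\Lambda^{2d+10}m^{\beta-\gamma}/n_m\big],\\
E_*&\le C\big[\Lambda^{4-K}+\Lambda^2h\,(m^\beta/n_m)^{1/2}+\Lambda^{2d+10}m^{\beta-\gamma}/n_m\big].
\end{align*}
The second line uses $\gamma=\beta<1$.

Let $\lambda\le1$. Then $m\asymp(\Lambda^6h^{-2}\log n)^{1/\gamma}$, and by (\ref{rate})
$$
\mathcal N:=n_m\,m^{-\beta}h^{-r}\asymp R^{q+2\beta_*}\Lambda^{-6(1+\beta_*)}.
$$
We have $m^\beta\nu=h^{-r}\Lambda^{2r}$, $m^{-\gamma}\le h^2$ and $h\le\Lambda^2$. So both $h^{-q}E_f$ and $E_*$ are at most
$$
C\big[\Lambda^{4-K}+\Lambda^4\mathcal N^{-1/2}+\Lambda^{2d+14}\mathcal N^{-1}\big]\le C\Lambda^{d_1}\big[\Lambda^{-K}+R^{-q/2-\beta_*}\big]\le CR^{-q}/\Lambda,
$$
by (\ref{par}). Since $h^qR^{-q}=\rho$, this proves (\ref{num}) and (\ref{den}).

Let $\lambda>1$. Then $h>1$ and $R>1/\vep$. So $\log n\le C\Lambda$ and $m^{1+\beta}\le C\Lambda^{3(1+\beta_*)}$. Also $h^2\nu\le h^2\nu^{1/2}=\Lambda^4$. Hence
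$$
E_f\le C\Lambda^{d_1}\big(h^q\Lambda^{-K}+n^{-1/2}\big),\qquad E_*\le C\Lambda^{d_1}\big(\Lambda^{-K}+hn^{-1/2}\big).
$$
By (\ref{par}) and $R\le n$, we have $\Lambda^{d_1+1-K}\le R^{-q}=\rho h^{-q}$ and $\Lambda^{d_1+1}n^{-1/2}\le n^{-q/(q+2\beta_*)}\le\rho$. Both claims follow. \eop

\noindent{\it Proof of Theorem \ref{upper}.} We first make (\ref{num}) uniform in $f$. Let $\psi_1$ be a smooth function supported in $\{1/4\le|y|\le3\}$ and equal to $1$ on the support of $\psi$. For $f\in\mathcal F_J$, expand $f(hy)\psi_1(y)$ in a Fourier series. This gives
$$
f_h(y)=\sum_{j\in\Z}z_j\,\psi(y)\e^{\ii jy},\qquad |z_j|\le C(1+|j|)^{-J},
$$
uniformly in $f$ and $h$. The real and imaginary parts of $\psi(y)\e^{\ii jy}$ become admissible after division by $C(1+|j|)^{J-2}$. Since $f\mapsto T_h(G_f)$ is linear and continuous in the supremum norm, (\ref{num}) yields
\begin{equation}\label{U}
\E U_h\le C\rho/\Lambda,\qquad U_h:=\sup_{f\in\mathcal F_J}\big|c_m^{-1}T_h(G_{f_h})-\kappa(f\psi(\cdot/h))\big| .
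\end{equation}

Next, let $h_-$ and $h_+$ be the smallest and largest elements of $\mathcal H$. Then $\sum_{h\in\mathcal H}\psi(y/h)=\chi(y/h_+)-\chi(2y/h_-)$. By (\ref{K}), for $|f|\le1$,
\begin{equation}\label{trunc}
\Big|\kappa(f)-f(0)\sigma^2-\sum_{h\in\mathcal H}\kappa(f\psi(\cdot/h))\Big|\le\kappa(0<|y|<h_-)+\kappa(|y|>h_+)\le L(h_-^q+h_+^{-2}),
\end{equation}
which is at most $C\rho$.

Finally, $\mathrm{Cov}(\X(0),\X(t))=\sigma_W^2\int a^{|t|}(1-a^2)^{-1}\Phi(\d a)$, so $\E\widehat\sigma_W^2=\sigma_W^2$. This is the identity used in PPS, Sec.~4. The process $\X(t)-\X(t-2)$ is a mixed moving average whose kernel has $\ell^1$-norm $2+2a\le4$. The sums of the absolute values of its covariances and of its fourth cumulants are therefore bounded by $C$. Hence
\begin{equation}\label{total}
\E|\widehat\sigma_W^2-\sigma_W^2|\le Cn^{-1/2}\le C\rho .
\end{equation}
Sum (\ref{U}) over $h$, using (\ref{noise}). Together with (\ref{total}) and (\ref{trunc}) for $f=1$, this gives $\E|\widehat\sigma^2-\sigma^2|\le C\rho$. A second application of (\ref{U}) and (\ref{trunc}) proves the theorem. \eop

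\section{Disaggregation with an unknown mixing distribution}

Under long memory, the unknown factor $c_m$ can be cancelled by taking the ratio of the two statistics in Proposition \ref{scale}. Put
$$
\omega_h(f):=\kappa(f\psi(\cdot/h))/F(h),\qquad\text{so that}\qquad F(h/2)=F(h)\,(1-\omega_h(1)).
$$
Ratios with denominator zero are taken to be $0$. As $h$ goes from $\infty$ to $0$, $F(h)$ decreases from $\sigma_W^2$ to $\sigma^2$. So $\sigma^2/\sigma_W^2$ is a product of factors, each of which can be estimated at its own scale. This is the principle of the product-limit estimator of Lynden-Bell (1971) for truncated data.

\begin{thm}\label{adapt}
Let $0<\beta_0\le\beta_1<1$ and $0\le\underline\sigma\le1$. There exist an integer $J$ and an estimator $\widetilde\kappa$, depending only on $r,L,\beta_0,\beta_1,\underline\sigma$, with the following property. For all $\beta\in[\beta_0,\beta_1]$, all $\Phi\in\mathcal M(\beta,L)$, and all $\kappa\in\mathcal K(r,L)$ with $\sigma\ge\underline\sigma$ and $\sigma_W^2\ge1/L$,
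$$
\E\|\widetilde\kappa-\kappa\|_J\le\begin{cases}C\rho_n&\text{if }\underline\sigma>0,\\ C\rho_n^{1/2}\log n&\text{if }\underline\sigma=0.\end{cases}
$$
Here $\rho_n$ is computed at the true $\beta$, and the constants depend only on $r,L,\beta_0,\beta_1,\underline\sigma$.
\end{thm}

By Theorem \ref{lower}, the first bound cannot be improved even when $\Phi$ is known.

\medskip
\pf Suppose first that $\beta$ is known. If $\underline\sigma=0$, remove from $\mathcal H$ all $h<\vep^{1/2}$. The right side of (\ref{trunc}) is then at most $C\rho^{1/2}$.

Let $\underline c>0$ be a constant with $c_m\ge\underline c\,m^{-\beta}$ for all $\Phi\in\mathcal M(\beta,L)$, as in Lemma \ref{single}. Put
$$
T_h^*:=\max\{T_h(G_*),\ \underline c\,\underline\sigma^2m^{-\beta}\},
$$
and let $\widetilde\omega_h(f)$ be the point of $[-1,1]$ nearest to $T_h(G_{f_h})/T_h^*$. Define recursively
$$
\widetilde F(h_+):=\min(\widehat\sigma_W^2,2L),\qquad \widetilde F(h/2):=\widetilde F(h)\big(1-\max\{\widetilde\omega_h(1),0\}\big),\quad h\in\mathcal H .
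$$
Let $\widetilde\kappa(f)$ be the point of $[-2L,2L]$ nearest to
$$
f(0)\,\widetilde F(h_-/2)+\sum_{h\in\mathcal H}\widetilde F(h)\,\widetilde\omega_h(f).
$$
This does not involve $\Phi$. Since $|\kappa(f)|\le2L$, $|\omega_h(f)|\le1$ and $\omega_h(1)\ge0$, none of the projections increases the error.

Put $U_h^*:=|c_m^{-1}T_h^*-F(h)|$. As $F(h)\ge\underline\sigma^2$, the bound (\ref{den}) holds for $\E U_h^*$. Put also
$$
W_h:=F(h)\sup_{f\in\mathcal F_J}|\widetilde\omega_h(f)-\omega_h(f)|,\qquad D(h):=\kappa(\psi(\cdot/h))\le C\min(h^q,h^{-2}).
$$
The recursion gives $|\widetilde F(h/2)-F(h/2)|\le|\widetilde F(h)-F(h)|+W_h$. Therefore
\begin{equation}\label{Wstar}
W^*:=\max_{h\in\mathcal H\cup\{h_-/2\}}|\widetilde F(h)-F(h)|\le|\widehat\sigma_W^2-\sigma_W^2|+C\rho+\sum_{h\in\mathcal H}W_h .
\end{equation}
Note also that $0\le F(h_-/2)-\sigma^2\le Lh_-^q$.

Let $\underline\sigma>0$. Then both $c_m^{-1}T_h^*$ and $F(h)$ are bounded below, so $W_h\le C(U_h+D(h)U_h^*)$. By (\ref{den}) and (\ref{U}), $\E W_h\le C\rho/\Lambda$. Hence $\E W^*\le C\rho$. Moreover
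$$
|\widetilde F(h)\widetilde\omega_h(f)-F(h)\omega_h(f)|\le C\big(W_h+D(h)W^*\big),\qquad \sum_hD(h)\le2L.
$$
Summing over $h$ and using (\ref{trunc}), we get the bound $C\rho$.

Let $\underline\sigma=0$. If $c_m^{-1}T_h^*\ge F(h)/2$, then $W_h\le2(U_h+U_h^*)$. Otherwise $W_h\le2F(h)\le4U_h^*$. On the reduced set $\mathcal H$ we have $\max(h^{-q},h)\le\rho^{-1/2}$. So $\E W_h\le C\rho^{1/2}/\Lambda$, and $\E W^*\le C\rho^{1/2}$ by (\ref{Wstar}). Now
$$
|\widetilde F(h)\widetilde\omega_h(f)-F(h)\omega_h(f)|\le W_h+W^*,
$$
and $\mathcal H$ has at most $C\log n$ elements. This gives the bound $C\rho^{1/2}\log n$.

It remains to estimate $\beta$. Take $m=\lfloor n^{1/4}\rfloor$, and let $\widehat v$ be the average of the observable $(\Delta Y_i)^2$. Then
$$
\E\widehat v=\sigma_W^2\int\sum_i(\Delta u_i)^2\,\d\mu_m\asymp m^{-\beta}.
$$
The upper bound follows from $\sum_i|\Delta u_i|\le Cg$ and (\ref{ints}). The lower bound holds because $\Delta u_0=u_0\ge1/4$ when $s\le m/2$ and $1-a\le1/(2m)$. Summing the squared covariances and the fourth cumulants of $\Delta Y_i$, we find
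$$
\var\,\widehat v\le\frac{Cm}n\Big[\Big(\int g^2\d\mu_m\Big)^2+\int g^4\d\mu_m\Big]\le\frac{Cm^{1-\beta}}n .
$$
Thus $\widehat v/\E\widehat v\in[1/2,2]$ outside an event of probability at most $Cm^{1+\beta}/n\le Cn^{-1/2}$. Let $\widetilde\beta$ be the point of the grid $[\beta_0,\beta_1]\cap(\beta_0+\Z/\log n)$ nearest to $-\log\widehat v/\log m$. Then
\begin{equation}\label{beta}
\P\big(|\widetilde\beta-\beta|>C_2/\log n\big)\le Cn^{-1/2},
\end{equation}
with $C_2$ depending only on $L,\beta_0,\beta_1$.

The parameters $p,r_1$ and those in (\ref{par}) can be chosen the same for all $\beta\in[\beta_0,\beta_1]$, and all constants above are then uniform in $\beta$. The risk bounds used $\Phi$ only through (\ref{ints}) and $c_m\asymp m^{-\beta}$, for $m\le n$. If $\beta'$ is a grid point with $|\beta'-\beta|\le C_2/\log n$, these relations hold with $\beta'$ in place of $\beta$, at the cost of a factor $\e^{C_2}$. We choose $A$ and $\underline c$ to allow for this factor. Also, $\rho_n$ changes by a bounded factor when $\beta$ is replaced by $\beta'$. So the estimator constructed with $\beta'$ satisfies the asserted bound.

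Our final estimator is the one constructed with $\widetilde\beta$. Outside the event in (\ref{beta}), its loss is at most the sum of the losses for at most $2C_2+1$ such grid points. On that event its loss is at most $4L$. Since $n^{-1/2}\le\rho_n$, the theorem follows. \eop

We return to the regimes (i)--(iii) of the Introduction. Let $\widetilde\kappa$ be the estimator of Theorem \ref{adapt} with $\underline\sigma=0$. Choose $\vartheta>0$ such that $\rho_n^{1/2}\log n=O(n^{-3\vartheta})$ uniformly in $\beta\in[\beta_0,\beta_1]$. Choose $c_\psi>0$ with $c_\psi\psi\in\mathcal F_J$, and note that $\mathcal F_J$ is invariant under dilations. With $h:=n^{-\vartheta}$, put
$$
\widetilde\sigma^2:=\widetilde\kappa(\1_{\{0\}}),\qquad \widetilde\alpha:=2-\log_2\frac{\widetilde\kappa(c_\psi\psi(\cdot/(2h)))}{\widetilde\kappa(c_\psi\psi(\cdot/h))},
$$
where $\widetilde\alpha:=0$ if the ratio is not positive.

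\begin{cor}\label{regime}
Fix $\beta\in[\beta_0,\beta_1]$, $\Phi\in\mathcal M(\beta,L)$ and $\kappa\in\mathcal K(r,L)$ with $\sigma_W^2\ge1/L$. Assume that $x^\alpha\pi(|y|>x)\to c_\pi\in(0,\infty)$ as $x\downarrow0$, for some $0<\alpha<r$.

\smallskip
\noindent(a) The estimator $\widetilde\alpha$ is consistent, whether or not $\sigma=0$. If $x^\alpha\pi(|y|>x)=c_\pi+O(x^\varsigma)$ for some $\varsigma>0$, then $\widetilde\alpha-\alpha=O_p(n^{-\vartheta\min(1,\varsigma)})$.

\smallskip
\noindent(b) Select (i) if $\widetilde\sigma^2>n^{-\vartheta}$. Otherwise select (ii) if $\widetilde\alpha>1+\widetilde\beta$, and (iii) if not. If $(\sigma,\alpha,\beta)$ lies in one of the three parameter regions, that region is selected with probability tending to one.
\end{cor}

\pf Integration by parts gives
$$
D(h)=h^2\int_0^\infty(x^2\psi(x))'\,\pi(|y|>hx)\,\d x\ \sim\ h^{2-\alpha}\,\alpha c_\pi\int_0^\infty x^{1-\alpha}\psi(x)\,\d x .
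$$
Under the second-order condition the relative error here is $O(h^\varsigma)$. By Theorem \ref{adapt}, $D(h)$ and $D(2h)$ are estimated with absolute error $O_p(n^{-3\vartheta})$, and hence with relative error $O_p(n^{-\vartheta})$. This proves (a). Part (b) follows from (a), from (\ref{beta}), and from $\widetilde\sigma^2-\sigma^2=O_p(n^{-3\vartheta})$. \eop

\section*{References}
\small
\begin{description}
\itemsep -.04cm
\item {\sc Barndorff-Nielsen, O.E.} (2001). Superposition of Ornstein--Uhlenbeck type processes. {\em Theory Probab. Appl.} {\bf 45}, 175--194.
\item {\sc Barndorff-Nielsen, O.E. and Shephard, N.} (2004). Power and bipower variation with stochastic volatility and jumps. {\em J. Financ. Econom.} {\bf 2}, 1--48.
\item {\sc Belomestny, D.} (2010). Spectral estimation of the fractional order of a L\'evy process. {\em Ann. Statist.} {\bf 38}, 317--351.
\item {\sc Belomestny, D.} (2011). Statistical inference for time-changed L\'evy processes via composite characteristic function estimation. {\em Ann. Statist.} {\bf 39}, 2205--2242.
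\item {\sc Belomestny, D., Panov, V. and Woerner, J.} (2019). Low-frequency estimation of continuous-time moving average L\'evy processes. {\em Bernoulli} {\bf 25}, 902--931.
\item {\sc Cai, T.T. and Low, M.G.} (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\em Ann. Statist.} {\bf 39}, 1012--1041.
\item {\sc Celov, D., Leipus, R. and Philippe, A.} (2010). Asymptotic normality of the mixture density estimator in a disaggregation scheme. {\em J. Nonparametr. Stat.} {\bf 22}, 425--442.
\item {\sc Chen, L.H.Y.} (1985). Poincar\'e-type inequalities via stochastic integrals. {\em Z. Wahrsch. verw. Geb.} {\bf 69}, 251--277.
\item {\sc Curato, I.V. and Stelzer, R.} (2019). Weak dependence and GMM estimation of supOU and mixed moving average processes. {\em Electron. J. Stat.} {\bf 13}, 310--360.
\item {\sc Duval, C.} (2013). Density estimation for compound Poisson processes from discrete data. {\em Stoch. Proc. Appl.} {\bf 123}, 3963--3986.
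\item {\sc Grahovac, D., Leonenko, N.N. and Taqqu, M.S.} (2019). Limit theorems, scaling of moments and intermittency for integrated finite variance supOU processes. {\em Stoch. Proc. Appl.} {\bf 129}, 5113--5150.
\item {\sc Granger, C.W.J.} (1980). Long memory relationships and the aggregation of dynamic models. {\em J. Econometrics} {\bf 14}, 227--238.
\item {\sc Gugushvili, S.} (2009). Nonparametric estimation of the characteristic triplet of a discretely observed L\'evy process. {\em J. Nonparametr. Stat.} {\bf 21}, 321--343.
\item {\sc Houdr\'e, C., P\'erez-Abreu, V. and Surgailis, D.} (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. {\em J. Fourier Anal. Appl.} {\bf 4}, 651--668.
\item {\sc Jacod, J. and Reiss, M.} (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. {\em Ann. Statist.} {\bf 42}, 1131--1144.
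\item {\sc Leipus, R., Oppenheim, G., Philippe, A. and Viano, M.-C.} (2006). Orthogonal series density estimation in a disaggregation scheme. {\em J. Statist. Plann. Inference} {\bf 136}, 2547--2571.
\item {\sc Lynden-Bell, D.} (1971). A method of allowing for known observational selection in small samples applied to 3CR quasars. {\em Mon. Not. R. Astron. Soc.} {\bf 155}, 95--118.
\item {\sc Mancini, C.} (2001). Disentangling the jumps of the diffusion in a geometric jumping Brownian motion. {\em G. Ist. Ital. Attuari} {\bf 64}, 19--47.
\item {\sc Neumann, M.H. and Reiss, M.} (2009). Nonparametric estimation for L\'evy processes from low-frequency observations. {\em Bernoulli} {\bf 15}, 223--248.
\item {\sc Nickl, R., Reiss, M., S\"ohl, J. and Trabs, M.} (2016). High-frequency Donsker theorems for L\'evy measures. {\em Probab. Theory Related Fields} {\bf 164}, 61--108.
\item {\sc Philippe, A., Puplinskait\.e, D. and Surgailis, D.} (2014). Contemporaneous aggregation of triangular array of random-coefficient AR(1) processes. {\em J. Time Ser. Anal.} {\bf 35}, 16--39. arXiv:1302.4815.
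\item {\sc Robinson, P.M.} (1978). Statistical inference for a random coefficient autoregressive model. {\em Scand. J. Statist.} {\bf 5}, 163--168.
\item {\sc Stelzer, R., Tosstorff, T. and Wittlinger, M.} (2015). Moment based estimation of supOU processes and a related stochastic volatility model. {\em Stat. Risk Model.} {\bf 32}, 1--24.
\item {\em A high-frequency-based Gaussianity test for a class of L\'evy driven mixed moving average processes.} Preprint, arXiv:2612.48478.
\end{description}

\end{document}
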